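\documentclass[runningheads]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Approximating the Optimal Transport Plan via Locally Stable Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The marginal constraints of quadratic optimal transport can be replaced by Kullback--Leibler penalties with a large weight $\Lambda$. Liu, Sun and Zha proved that the global minimizers of the resulting energy converge to the optimal plan as $\Lambda\to\infty$. A particle method, however, improves a coupling only locally, and the energy is not displacement convex. We show that global minimality is unnecessary when the densities are locally bounded below on connected domains, one of them convex. Couplings of bounded energy converge to the optimal plan as soon as moving each particle by at most $\delta$ lowers the energy by no more than $o(\delta^2)$ plus $\lambda/2$ times the mean square displacement, for some $\lambda<2$. The radius $\delta$ may vanish at any speed. Both the constant $2$ and the order $o(\delta^2)$ are sharp. The criterion also holds at finite $\Lambda$. As a consequence, the implicit scheme for the Wasserstein gradient flow converges from every coupling of finite energy when its step exceeds $1/2$, whereas it can stall for every step up to $1/2$.
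\end{abstract}

\section{Introduction}

The problem of moving one distribution of mass onto another at least cost goes back to Monge. In the form given to it by Kantorovich, one fixes probability measures $\mu,\nu$ on $\R^d$ and solves
\begin{equation}\label{OT}
\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma,\qquad c(x,y)=\tfrac12|x-y|^2,
\end{equation}
where $\Pi(\mu,\nu)$ consists of the probability measures on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$. The minimum equals $\frac12W_2^2(\mu,\nu)$. For absolutely continuous marginals with finite second moments there is a unique minimizer $\gamma_{OT}$, and it is the only coupling carried by the gradient of a convex function \cite{brenier,villani}.

To sample from $\gamma_{OT}$ without a grid, Liu, Sun and Zha \cite{lsz} replace the marginal constraints by entropy penalties of weight $\Lambda$, as in the Entropy Transport problems of \cite{lms,chizat}, and move particles along the Wasserstein gradient flow of the penalized energy. Their main theorem says that the global minimizers of this energy tend to $\gamma_{OT}$ as $\Lambda\to\infty$. They leave open whether the energy is displacement convex, and hence whether a local descent finds these minimizers. An affirmative answer for strongly log-concave marginals is stated by Conger, Hoffmann, Baptista and Mazumdar \cite{conger}, but we shall see that it already fails for two standard Gaussians. Stability estimates for optimal plans, such as those of Ford \cite{ford}, do not close this gap, since a local descent need not produce a plan that is optimal for its own marginals.

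Dynamics with exact marginal constraints meet the same obstacle. The scheme of Angenent, Haker and Tannenbaum \cite{aht} and the orthogonal coupling dynamics \cite{sadr} have suboptimal stationary states, among them the antipodal map; see \cite{cances,clp}. One remedy is to add Brownian noise of fixed strength, which gives convergence to the entropically regularized plan \cite{clp,cances,feng}.

In this paper we keep the energy of \cite{lsz} unchanged and ask how much local optimality is enough to force convergence to $\gamma_{OT}$. We measure locality by the largest displacement of a particle, as is done for $W_\infty$-local minimizers in \cite{mccann06,bclr}. For an exact single-valued map on a convex domain, the passage from local to global cyclical monotonicity is known in mechanism design \cite{archer,carroll}. Here the couplings need not be maps, their marginals vary, the local inequalities hold only on average, and some negative curvature is allowed.

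Our main contribution is Theorem~\ref{main}. It replaces global minimality in the theorem of \cite{lsz} by an approximate second-order condition, determines the sharp form of that condition, and covers finite as well as infinite $\Lambda$. It needs neither log-concavity nor regularity of the optimal map. In the terminology of \cite{ge}, it is a strict saddle property, with a curvature constant independent of $\Lambda$, the dimension and the marginals. We do need a hypothesis on the supports that \cite{lsz} does not impose in that theorem, and we show that it cannot be omitted.

Section~\ref{sec:main} states the main results. Section~\ref{sec:flow} applies them to the gradient flow, and Section~\ref{sec:alg} to its implicit discretization. Section~\ref{sec:ex} contains the examples that establish sharpness. The longer proofs are in the appendices.

\section{Constrained Entropy Transport and its locally stable couplings}\label{sec:main}

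\subsection{Constrained Entropy Transport problem}

By a coupling we mean any probability measure $\gamma$ on $\R^d\times\R^d$. We write $\rho_1,\rho_2$ for its marginals. For $0<\Lambda<\infty$, its energy is
\begin{equation}\label{energy}
\cE_\Lambda(\gamma)=\int c\,d\gamma+\Lambda\KL(\rho_1\|\mu)+\Lambda\KL(\rho_2\|\nu).
\end{equation}
This functional is nonnegative and weakly lower semicontinuous, and its sublevel sets are tight. We use two assumptions.
\begin{itemize}
\item[(A)] The measures $\mu,\nu$ are absolutely continuous and have finite second moments.
\item[(B)] They are concentrated on connected open sets $\Omega_1,\Omega_2$, respectively. Their densities are bounded away from zero on each compact subset of these sets, and $\Omega_1$ is convex.
\end{itemize}
Assumption (B) holds whenever both densities are continuous and positive on $\R^d$, as for Gaussian mixtures. Under (A), the functional $\cE_\Lambda$ has a unique minimizer $\gamma_\Lambda$ \cite[Corollary 1]{lsz}. We put $\gamma_\infty=\gamma_{OT}$. The result we extend is the following.

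\begin{theorem}[{\cite[Theorem 8]{lsz}}]\label{old}
Assume (A), and let $\mu$ and $\nu$ satisfy logarithmic Sobolev inequalities. If $\Lambda_n\uparrow\infty$, then $\gamma_{\Lambda_n}\to\gamma_{OT}$.
\end{theorem}

The cost in \cite{lsz} is $|x-y|^2$, so the energy there is $2\cE_{\Lambda/2}$. In that normalization the thresholds $2$ and $1/2$ below become $4$ and $1/4$.

\subsection{Local stability and convergence to the optimal plan}

\begin{definition}
Let $\delta\in(0,\infty]$. A \emph{$\delta$-move} from $\gamma$ is a pair $(Z,Z')$ of random vectors in $\R^{2d}$ such that $Z\sim\gamma$ and $|Z'-Z|\le\delta$ almost surely. For $\lambda\ge0$ and $\cE_\Lambda(\gamma)<\infty$, the \emph{local gain} of $\gamma$ is
\begin{equation}\label{gain}
\cG_{\Lambda,\lambda,\delta}(\gamma)=\cE_\Lambda(\gamma)-\min_{\delta\text{-moves}}\Big\{\cE_\Lambda(\Law(Z'))+\frac\lambda2\Ex|Z'-Z|^2\Big\},
\end{equation}
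where the last term is omitted if $\lambda=0$.
\end{definition}

The minimum exists by tightness and lower semicontinuity. The gain is nondecreasing in $\delta$ and nonincreasing in $\lambda$, and
\[
0\le\cG_{\Lambda,\lambda,\delta}(\gamma)\le\cG_{\Lambda,0,\infty}(\gamma)=\cE_\Lambda(\gamma)-\min\cE_\Lambda .
\]
Thus Theorem~\ref{old} concerns couplings with $\cG_{\Lambda,0,\infty}=0$. A $W_\infty$-local minimizer is a coupling with $\cG_{\Lambda,0,\delta}=0$ for some $\delta>0$. A positive $\lambda$ also admits saddle points whose curvature is at least $-\lambda$.

\begin{theorem}[Convergence of locally stable couplings]\label{main}
Assume (A) and (B), and fix $0\le\lambda<2$. Let $\Lambda_n\to\Lambda\in(0,\infty]$ and let $\delta_n\in(0,1]$ be arbitrary. Suppose that the couplings $\gamma^n$ satisfy
\begin{equation}\label{hyp}
\sup_n\cE_{\Lambda_n}(\gamma^n)<\infty,\qquad \delta_n^{-2}\,\cG_{\Lambda_n,\lambda,\delta_n}(\gamma^n)\to0 .
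\end{equation}
Then $\gamma^n\to\gamma_\Lambda$ weakly. If $\Lambda=\infty$ and $\mu,\nu$ satisfy logarithmic Sobolev inequalities, then also $W_2(\gamma^n,\gamma_{OT})\to0$.
\end{theorem}

The proof is in Appendix~\ref{appA}, and its outline explains the number $2$. Moving one coordinate at a time shows that any limit lies on the graph of the gradient of a semiconvex function, and that the inverse map has the same form locally. The two Hessians $A_1,A_2$ satisfy $A_2=A_1^{-1}$. Moving both coordinates together gives $A_1+A_2\succeq2(1-\lambda)I$. Since $a+1/a\le-2$ for $a<0$, no eigenvalue can be negative when $\lambda<2$.

The examples of Section~\ref{sec:ex} show that the theorem fails for $\lambda=2$, that the limit $0$ in \eqref{hyp} cannot be relaxed to any positive upper bound, and that the convexity in (B) cannot be dropped. In all three examples the marginals satisfy logarithmic Sobolev inequalities.

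\begin{corollary}[Uniform descent]\label{uniform}
Assume (A) and (B). Fix $\lambda\in[0,2)$, $M<\infty$ and a weak neighborhood $\mathcal U$ of $\gamma_{OT}$. There are $\sigma>0$ and $\Lambda_0<\infty$ such that
\[
\cG_{\Lambda,\lambda,\delta}(\gamma)\ge\sigma\min(\delta,1)^2
\]
whenever $\Lambda\ge\Lambda_0$, $\delta>0$, $\cE_\Lambda(\gamma)\le M$ and $\gamma\notin\mathcal U$. If $\mu,\nu$ satisfy logarithmic Sobolev inequalities, $\mathcal U$ may be any $W_2$-ball centered at $\gamma_{OT}$.
\end{corollary}

\begin{proof}
By monotonicity it suffices to treat $\delta\le1$. Counterexamples for $\sigma=1/n$ and $\Lambda_0=n$ would satisfy \eqref{hyp} and stay outside $\mathcal U$, contradicting Theorem~\ref{main}. \qed
\end{proof}

For $\lambda=0$ and bounded domains, the dependence on the accuracy is polynomial.

\begin{theorem}[An explicit rate]\label{rate}
Assume (A) and (B). Suppose that $\Omega_1\cup\Omega_2$ lies in a ball of diameter $D$, and that the density of $\mu$ lies in $[m_-,m_+]\subset(0,\infty)$ on $\Omega_1$. There is $C=C(d,D,m_-,m_+)$ such that, for all $\Lambda>0$, $\delta\in(0,1]$ and $\gamma$ of finite energy,
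\[
\int c\,d\gamma-\tfrac12W_2^2(\mu,\nu)\le C\Big(\frac{\cG_{\Lambda,0,\delta}(\gamma)}{\delta^2}\Big)^{\frac1{d+1}}+C\Big(\frac{\cE_\Lambda(\gamma)}{\Lambda}\Big)^{\frac12}.
\]
\end{theorem}

This is proved in Appendix~\ref{appB}. We do not claim that the exponent $1/(d+1)$ is optimal.

\section{Wasserstein Gradient Flow of the Entropy Transport Functional}\label{sec:flow}

\subsection{Stationary states and displacement convexity}

The particle system of \cite{lsz} is
\begin{equation}\label{flow}
\dot Z_t=-\nabla\Phi_{\Law(Z_t)}(Z_t),\qquad
\Phi_\gamma(x,y)=c(x,y)+\Lambda\log\frac{d\rho_1}{d\mu}(x)+\Lambda\log\frac{d\rho_2}{d\nu}(y).
\end{equation}
The next statement answers the question in \cite[Remark 1]{lsz} in the negative. It is proved in the first example of Section~\ref{sec:ex}.

\begin{proposition}\label{nonconvex}
Let $\mu=\nu=\mathcal N(0,I)$. For every $\Lambda>0$, the system \eqref{flow} has a stationary state other than $\gamma_\Lambda$, and $\cE_\Lambda$ is not displacement convex, even on absolutely continuous couplings.
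\end{proposition}

These marginals meet the assumptions of \cite[Theorems 3.2 and 3.3]{conger}, so those statements cannot hold as written. The proof of \cite[Lemma 3.1]{conger} applies displacement convexity of the entropy to the projection of an optimal coupling of two measures on $\R^{2d}$. Such a projection need not be optimal.

\subsection{A strict saddle property}

Although convexity fails, every suboptimal coupling admits a descent of a definite strength.

\begin{corollary}\label{saddle}
Assume (A) and (B). Let $\Lambda<\infty$, $\lambda\in[0,2)$, and let $\gamma\ne\gamma_\Lambda$ have finite energy. There is $\sigma>0$ such that, for every $\delta\in(0,1]$, some $\delta$-move from $\gamma$ satisfies
\[
\cE_\Lambda(\Law(Z'))\le\cE_\Lambda(\gamma)-\frac\lambda2\Ex|Z'-Z|^2-\sigma\delta^2 .
\]
In particular, $\gamma_\Lambda$ is the only $W_\infty$-local minimizer of finite energy.
\end{corollary}

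\begin{proof}
Otherwise Theorem~\ref{main} applies to the constant sequence $\gamma^n=\gamma$ and gives $\gamma=\gamma_\Lambda$. \qed
\end{proof}

By lower semicontinuity, a trajectory with nonincreasing energy that starts from this $\Law(Z')$ cannot converge to $\gamma$. Hence no state of finite energy other than $\gamma_\Lambda$ can attract a $W_\infty$-neighborhood of itself.

\section{Algorithmic Consequences}\label{sec:alg}

Fix a step $h\in(0,\infty]$ and a radius $\delta\in(0,\infty]$. Given $\gamma^k$, let $\gamma^{k+1}=\Law(Z')$, where $(Z,Z')$ is any minimizing move from $\gamma^k$ in \eqref{gain} with $\lambda=1/h$. For $\delta=\infty$ this is the implicit Euler scheme of Jordan, Kinderlehrer and Otto \cite{jko} for \eqref{flow}:
\[
\gamma^{k+1}\in\operatorname*{argmin}_\gamma\Big\{\cE_\Lambda(\gamma)+\frac1{2h}W_2^2(\gamma,\gamma^k)\Big\}.
\]
For finite $\delta$, each particle is also confined to a ball of radius $\delta$ during a step.

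\begin{theorem}[The critical step size]\label{scheme}
Assume (A) and (B), and let $\delta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $h>1/2$, then $\gamma^k\to\gamma_\Lambda$ weakly, for every $\Lambda\in(0,\infty)$ and every $\gamma^0$ of finite energy.
\item[(ii)] Let $h>1/2$, and take $M,\mathcal U,\sigma,\Lambda_0$ as in Corollary~\ref{uniform} with $\lambda=1/h$. If $\Lambda\ge\Lambda_0$ and $\cE_\Lambda(\gamma^0)\le M$, then at most $M/(\sigma\min(\delta,1)^2)$ iterates lie outside $\mathcal U$.
\item[(iii)] If $h\le1/2$, the conclusion of (i) fails for $\mu=\nu=\mathcal N(0,I)$ and every $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
By construction, $\cE_\Lambda(\gamma^k)-\cE_\Lambda(\gamma^{k+1})\ge\cG_{\Lambda,1/h,\delta}(\gamma^k)$. Hence the energies are nonincreasing and the gains have sum at most $\cE_\Lambda(\gamma^0)$. Theorem~\ref{main}, with the constant radius $\min(\delta,1)$, gives (i). Corollary~\ref{uniform} gives (ii). Part (iii) is proved in the first example below. \qed
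\end{proof}

The bound in (ii) does not grow with $\Lambda$, and the energy of the natural initialization $\mu\otimes\nu$ is independent of $\Lambda$. Each step is still an infinite-dimensional convex problem, so this bound counts steps and not arithmetic operations.

\section{Examples}\label{sec:ex}

{\bf Antipodal Gaussians.} Let $\mu=\nu=\mathcal N(0,I)$. Then $\gamma_\Lambda=\gamma_{OT}$ is the diagonal coupling and has zero energy. Adapting the antipodal example of \cite{cances,clp}, put
\[
\gamma^-_\Lambda=\Law(X,-X),\qquad X\sim\mathcal N\big(0,\tfrac{\Lambda}{\Lambda+2}I\big).
\]
A direct computation gives
\[
\Phi_{\gamma^-_\Lambda}(x,y)=k-\tfrac12|x+y|^2,\qquad k=\cE_\Lambda(\gamma^-_\Lambda)=\Lambda d\log(1+2/\Lambda)\in(0,2d].
\]
The gradient vanishes on $\{y=-x\}$, so $\gamma^-_\Lambda$ is stationary for \eqref{flow}.

Consider a move $(Z,Z')$ from $\gamma^-_\Lambda$, where $Z'=(X',Y')$ has a law $\gamma'$ of finite energy. The difference $\cE_\Lambda(\gamma')-\int\Phi_{\gamma^-_\Lambda}d\gamma'$ is $\Lambda$ times the sum of the relative entropies of the marginals of $\gamma'$ with respect to those of $\gamma^-_\Lambda$. Also $|X'+Y'|^2\le2|Z'-Z|^2$. Therefore
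\begin{equation}\label{anti}
\cE_\Lambda(\gamma')\ge\cE_\Lambda(\gamma^-_\Lambda)-\Ex|Z'-Z|^2 .
\end{equation}
Thus $\cG_{\Lambda,2,\delta}(\gamma^-_\Lambda)=0$ for all $\delta$. As $\Lambda\to\infty$, these couplings tend to the most expensive element of $\Pi(\mu,\nu)$. Hence Theorem~\ref{main} fails at $\lambda=2$.

Equality in \eqref{anti} requires unchanged marginals and $Z'=(X+V,-X+V)$ for some random vector $V$. Comparing second moments gives $V=0$. So for $h\le1/2$ the scheme never leaves $\gamma^-_\Lambda$, which proves Theorem~\ref{scheme}(iii).

Finally, along the Gaussian geodesic from $\gamma^-_\Lambda$ to $\gamma_\Lambda$, the energy at time $s$ is at least $k-O(s^2)$ by \eqref{anti}. Convexity would make it at most $(1-s)k$, which is impossible for small $s$. The two endpoint covariances commute, and the marginals stay nondegenerate along the geodesic. The violation therefore persists after a small multiple of the identity is added to both covariances. This proves Proposition~\ref{nonconvex}.

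\medskip
{\bf Reflection in a small ball.} We first record an estimate for this example and the next. Let $\gamma\in\Pi(\mu,\nu)$, let $f,g$ be bounded, and put $\Phi(x,y)=c(x,y)+f(x)+g(y)$. Pinsker's inequality gives $\int f\,d(\rho-\mu)\le\Lambda\KL(\rho\|\mu)+\|f\|_\infty^2/(2\Lambda)$ for every probability measure $\rho$. Consequently, every move from $\gamma$ with finite final energy satisfies
\begin{equation}\label{pinsker}
\cE_\Lambda(\gamma)-\cE_\Lambda(\Law(Z'))\le\Ex[\Phi(Z)-\Phi(Z')]+\frac{\|f\|_\infty^2+\|g\|_\infty^2}{2\Lambda}.
\end{equation}

Take again $\mu=\nu=\mathcal N(0,I)$. Let $\gamma$ send $x$ to $-x$ on the ball $B_\ell=\{|x|<\ell\}$ and to $x$ elsewhere. Choose $f=g=(\ell^2-|\cdot|^2)_+$. Then
\[
\Phi(x,y)\ge\max\{0,\ 2\ell^2-\tfrac12|x+y|^2\}.
\]
Moreover, $\Phi=0$ on the diagonal part of $\gamma$ and $\Phi=2\ell^2$ on the reflected part. By \eqref{pinsker},
\[
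\cG_{\Lambda,0,\delta}(\gamma)\le\mu(B_\ell)\,\delta^2+\ell^4/\Lambda .
\]
If $\Lambda_n\delta_n^2\to\infty$, the constant sequence $\gamma\ne\gamma_{OT}$ has $\limsup_n\delta_n^{-2}\cG_{\Lambda_n,0,\delta_n}(\gamma)\le\mu(B_\ell)$. This can be arbitrarily small, so no positive upper bound can replace the limit $0$ in \eqref{hyp}.

\medskip
{\bf An annular sector.} In polar coordinates $(\varrho,\vartheta)$ on $\R^2$, let
\[
\Omega_1=\{1<\varrho<2,\ |\vartheta|<\pi-\alpha\},\qquad u=\tfrac12\varrho^2+\tfrac12\vartheta,\qquad T=\nabla u .
\]
The eigenvalues of $D^2u$ are $1\pm1/(2\varrho^2)$, which are positive near $\overline\Omega_1$. The map $T$ extends to the whole closed annulus as
\[
(\varrho,\vartheta)\mapsto\Big(\sqrt{\varrho^2+1/(4\varrho^2)},\ \vartheta+\arctan\frac1{2\varrho^2}\Big),
\]
and is bi-Lipschitz there. Let $\mu$ be uniform on $\Omega_1$, and put $\Omega_2=T(\Omega_1)$, $\nu=T_\#\mu$ and $\gamma=(\mathrm{id},T)_\#\mu$. Both marginals are Lipschitz images of a measure on a rectangle with density bounded above and below. They therefore satisfy logarithmic Sobolev inequalities \cite{hs}. All of (A) and (B) holds except convexity.

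Define $v(T(x'))=x'\cdot T(x')-u(x')$, and take $f=u-\frac12|\cdot|^2$ on $\Omega_1$ and $g=v-\frac12|\cdot|^2$ on $\Omega_2$. Then
\[
\Phi(x,T(x'))=u(x)-u(x')-\nabla u(x')\cdot(x-x').
\]
This vanishes on the graph of $T$ and is nonnegative at all points of $\Omega_1\times\Omega_2$ within some distance $\delta>0$ of that graph. By \eqref{pinsker}, $\cG_{\Lambda,0,\delta}(\gamma)=O(1/\Lambda)$.

On the other hand, the circulation of $T$ around the circle $\varrho=3/2$ equals $\pi$. A sufficiently fine inscribed polygon, with no vertex on the negative axis, thus has $\sum_iT(x_i)\cdot(x_{i+1}-x_i)>0$. For small $\alpha$ all its vertices lie in $\Omega_1$. The support of $\gamma$ is then not cyclically monotone, so $\gamma\ne\gamma_{OT}$.

\section{Conclusion}

We have shown that, under (A) and (B), an approximate local second-order condition is enough for convergence to the optimal plan, and we have determined its sharp form. The same condition identifies the Entropy Transport minimizer at finite $\Lambda$ and yields the critical step $1/2$ for the implicit scheme.

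Two questions remain. We have no explicit rate covering the whole range $0<\lambda<2$. We also do not prove that the continuous flow \eqref{flow}, or its kernel approximation, converges from generic initial data. By Proposition~\ref{nonconvex}, any such result for \eqref{flow} must exclude some initial couplings.

\begin{thebibliography}{99}

\bibitem{aht} Angenent, S., Haker, S., Tannenbaum, A.: Minimizing flows for the Monge--Kantorovich problem. SIAM J. Math. Anal. \textbf{35}, 61--97 (2003)

\bibitem{archer} Archer, A., Kleinberg, R.: Truthful germs are contagious: a local-to-global characterization of truthfulness. Games Econ. Behav. \textbf{86}, 340--366 (2014)

\bibitem{bclr} Balagu\'e, D., Carrillo, J.A., Laurent, T., Raoul, G.: Dimensionality of local minimizers of the interaction energy. Arch. Ration. Mech. Anal. \textbf{209}, 1055--1088 (2013)

\bibitem{brenier} Brenier, Y.: Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math. \textbf{44}, 375--417 (1991)

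\bibitem{cances} Canc\`es, C., Matthes, D., Medina, I., Schmitzer, B.: Continuum of coupled Wasserstein gradient flows. arXiv:2411.13969 (2024)

\bibitem{carroll} Carroll, G.: When are local incentive constraints sufficient? Econometrica \textbf{80}, 661--686 (2012)

\bibitem{chizat} Chizat, L., Peyr\'e, G., Schmitzer, B., Vialard, F.X.: Unbalanced optimal transport: dynamic and Kantorovich formulations. J. Funct. Anal. \textbf{274}, 3090--3123 (2018)

\bibitem{clp} Conforti, G., Lacker, D., Pal, S.: Projected Langevin dynamics and a gradient flow for entropic optimal transport. arXiv:2309.08598 (2023)

\bibitem{conger} Conger, L., Hoffmann, F., Baptista, R., Mazumdar, E.: Computing optimal transport plans via min-max gradient flows. arXiv:2504.16890 (2025)

\bibitem{feng} Feng, Q., Sauldubois, N., Zhang, X.: Initialization stability and convergence of projected Langevin dynamics. arXiv:2610.35369 (2026)

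\bibitem{ford} Ford, W.: Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574 (2026)

\bibitem{ge} Ge, R., Huang, F., Jin, C., Yuan, Y.: Escaping from saddle points: online stochastic gradient for tensor decomposition. In: Conference on Learning Theory (2015)

\bibitem{hs} Holley, R., Stroock, D.: Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys. \textbf{46}, 1159--1194 (1987)

\bibitem{jko} Jordan, R., Kinderlehrer, D., Otto, F.: The variational formulation of the Fokker--Planck equation. SIAM J. Math. Anal. \textbf{29}, 1--17 (1998)

\bibitem{lms} Liero, M., Mielke, A., Savar\'e, G.: Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. Invent. Math. \textbf{211}, 969--1117 (2018)

\bibitem{lsz} Liu, S., Sun, H., Zha, H.: Approximating the optimal transport plan via particle-evolving method. arXiv:2105.06088 (2021)

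\bibitem{mccann97} McCann, R.J.: A convexity principle for interacting gases. Adv. Math. \textbf{128}, 153--179 (1997)

\bibitem{mccann06} McCann, R.J.: Stable rotating binary stars and fluid in a tube. Houston J. Math. \textbf{32}, 603--631 (2006)

\bibitem{ov} Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal. \textbf{173}, 361--400 (2000)

\bibitem{sadr} Sadr, M., Mohajerin Esfahani, P., Gorji, H.: Optimal transportation by orthogonal coupling dynamics. arXiv:2410.08060 (2024)

\bibitem{villani} Villani, C.: Optimal Transport: Old and New. Springer (2009)

\end{thebibliography}

\appendix

\section{Appendix A}\label{appA}

This appendix proves Theorem~\ref{main}. We assume (A) and (B) throughout, and write
\[
\Omega=\Omega_1\times\Omega_2,\qquad \Delta_pu(x)=u(x+p)+u(x-p)-2u(x).
\]

\subsection{Potentials attached to a coupling}

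In this subsection $\gamma$ has finite energy, $\delta<\infty$, and $\eta=\cG_{\Lambda,\lambda,\delta}(\gamma)$. We write its marginals as $\rho_1=r_1\mu$ and $\rho_2=r_2\nu$. The potentials will be built from the marginals obtained after an optimal move.

\begin{lemma}\label{dual}
There are probability densities $s_1,s_2$ with respect to $\mu,\nu$, and a function $\omega\ge0$, such that
\begin{equation}\label{budget}
\int\omega\,d\gamma+\Lambda\KL(\rho_1\|s_1\mu)+\Lambda\KL(\rho_2\|s_2\nu)=\eta .
\end{equation}
The function $\Phi(x,y)=c(x,y)+\Lambda\log s_1(x)+\Lambda\log s_2(y)$ is finite $\gamma$-a.e., and for each $e\in\R^{2d}$ with $|e|\le\delta$,
\begin{equation}\label{EL}
\Phi(z+e)\ge\Phi(z)-\tfrac\lambda2|e|^2-\omega(z)\quad\text{for $\gamma$-a.e. $z$ with $z+e\in\Omega$}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(Z,Z')$ be a minimizing move, and let $s_1\mu,s_2\nu$ be the marginals of $Z'$. Then $\Phi(Z')$ is integrable, with mean $\cE_\Lambda(\Law(Z'))$. Set
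\[
\Psi(z)=\Ex\big[\Phi(Z')+\tfrac\lambda2|Z'-Z|^2\,\big|\,Z=z\big],
\qquad\text{so that}\quad\int\Psi\,d\gamma=\cE_\Lambda(\gamma)-\eta .
\]
Fix $|e|\le\delta$. Consider a Borel set $H$ such that $H+e$ lies in a compact subset of $\Omega$, and such that the Lebesgue densities of $\rho_1,\rho_2$ are bounded on the respective projections of $H$. Countably many such sets cover $\gamma$-almost all $z$ with $z+e\in\Omega$. By (B), the translate of $\gamma|_H$ by $e$ has bounded marginal densities $a_1,a_2$ with respect to $\mu,\nu$. Let $b_i\le s_i$ be the marginal densities of the law of $Z'$ restricted to the event $\{Z\in H\}$.

On this event, replace $Z'$ by $Z+e$ with probability $\tau$, independently of everything else. This is again a $\delta$-move, with marginal densities $s_i+\tau(a_i-b_i)$. Put $F(s)=s\log s$. By convexity,
\[
\frac{F(s_i+\tau(a_i-b_i))-F(s_i)}{\tau}\ \downarrow\ (a_i-b_i)(1+\log s_i)\qquad\text{as }\tau\downarrow0 .
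\]
The limit is $-\infty$ where $s_i=0<a_i$, and $0$ where $s_i=a_i=0$. The quotient is integrable at $\tau=1$. The functions $b_i\log s_i$ and $a_i(\log s_i)_+$ are integrable, and $a_i,b_i$ have the same integral. Monotone convergence and minimality therefore give
\[
\int_H\big[\Phi(z+e)+\tfrac\lambda2|e|^2-\Psi(z)\big]\,d\gamma(z)\ge0 .
\]
The same holds for every Borel subset of $H$. Hence $\Phi(z+e)+\frac\lambda2|e|^2\ge\Psi(z)$ for $\gamma$-a.e. $z$ with $z+e\in\Omega$.

Taking $e=0$ shows that $\omega:=\Phi-\Psi\ge0$ holds $\gamma$-a.e., and \eqref{EL} follows. The entropy inequality gives $\int(\log s_1)_+\,d\rho_1\le\KL(\rho_1\|\mu)+\log2$, and likewise for $s_2$. Since $\Phi\ge\Psi\in L^1(\gamma)$ and $c\in L^1(\gamma)$, each $\log s_i$ belongs to $L^1(\rho_i)$. Thus
\[
\cE_\Lambda(\gamma)-\int\Phi\,d\gamma=\Lambda\KL(\rho_1\|s_1\mu)+\Lambda\KL(\rho_2\|s_2\nu),
\]
which gives \eqref{budget}. \qed
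\end{proof}

Inequality \eqref{EL} says little where $\gamma$ has little mass. A truncation removes this difficulty. For $\theta\in(0,1)$ and $i=1,2$, put
\[
u_i=\Lambda\log\max(s_i,\theta)+\tfrac12|\cdot|^2,\qquad G_i=\Omega_i\cap\{s_i>\theta,\ r_i\ge s_i/2\}.
\]
Let $T_1(x)=\Ex_\gamma[Y|X=x]$ on $G_1$ and $T_1(x)=x$ elsewhere. Define $T_2$ symmetrically. Since $r_1\ge\theta/2$ on $G_1$,
\begin{equation}\label{Tbound}
\int|T_1(x)-x|^2\,d\mu\le4\cE_\Lambda(\gamma)/\theta .
\end{equation}

\begin{lemma}\label{trunc}
There is $\kappa_1\ge0$ with $\int\kappa_1\,d\mu\le7\eta/\theta$ such that the following hold for each $p\in\R^d$ with $|p|\le\delta$.
\begin{enumerate}
\item[(a)] For $\gamma$-a.e. $(x,y)$ with $x\in G_1$ and $x+p\in\Omega_1$,
\[
u_1(x+p)-u_1(x)\ge y\cdot p-\tfrac\lambda2|p|^2-\omega(x,y).
\]
\item[(b)] For Lebesgue-a.e. $x\in\Omega_1$ with $x+p\in\Omega_1$,
\[
u_1(x+p)-u_1(x)\ge T_1(x)\cdot p-\tfrac\lambda2|p|^2-\kappa_1(x).
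\]
\item[(c)] If $|p|\le\delta/2$, then for $\gamma$-a.e. $(x,y)\in G_1\times G_2$ with $(x,y)\pm(p,p)\in\Omega$,
\[
\Delta_pu_1(x)+\Delta_pu_2(y)\ge2(1-\lambda)|p|^2-2\omega(x,y).
\]
\end{enumerate}
Statements (a) and (b) also hold with the two marginals exchanged.
\end{lemma}

\begin{proof}
We have $u_i\ge\Lambda\log s_i+\frac12|\cdot|^2$, with equality on $G_i$. So (a) follows from \eqref{EL} with $e=(p,0)$, and (c) follows by adding \eqref{EL} for $e=\pm(p,p)$.

For (b), split $\Omega_1$ into three sets. On $G_1$, take the conditional expectation of (a) and put $\kappa_1(x)=\Ex_\gamma[\omega|X=x]$. Then $\int_{G_1}\kappa_1\,d\mu\le(2/\theta)\int\omega\,d\gamma$.

On $\{s_1\le\theta\}$, the function $\log\max(s_1,\theta)$ takes its smallest possible value, so (b) holds with $\kappa_1=0$.

On the remaining set $\{s_1>\theta,\ r_1<s_1/2\}$, inequality (b) holds with $\kappa_1=\Lambda\log(s_1/\theta)\le\Lambda s_1/\theta$. There we have
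\[
r_1\log(r_1/s_1)-r_1+s_1\ge\tfrac12(1-\log2)s_1\ge s_1/7 .
\]
The left side is nonnegative everywhere and has integral $\KL(\rho_1\|s_1\mu)$. The bound on $\int\kappa_1\,d\mu$ now follows from \eqref{budget}. \qed
\end{proof}

\subsection{A compactness property}

\begin{lemma}\label{compact}
Let $O\subset\R^d$ be open and let $\delta_n\to0$. Let $u^n\in L^1_{\loc}(O)$, let $T^n$ be bounded in $L^1_{\loc}(O;\R^d)$, and let $\kappa^n\ge0$ satisfy $\delta_n^{-2}\kappa^n\to0$ in $L^1_{\loc}(O)$. Suppose that for each $|p|\le\delta_n$,
\begin{equation}\label{rem}
R^n_p(x):=u^n(x+p)-u^n(x)-T^n(x)\cdot p\ge-\tfrac\lambda2|p|^2-\kappa^n(x)
\end{equation}
for a.e. $x\in O$ with $x+p\in O$. Then:
\begin{enumerate}
\item[(i)] For each compact $Q\subset O$, $\sup_{|p|\le\delta_n}\|R^n_p\|_{L^1(Q)}\le C_Q\delta_n^2$ for large $n$.
\item[(ii)] Along a subsequence, $T^n\to T$ in $L^1_{\loc}$. On each ball in $O$, $T=\nabla u$ with $u+\frac\lambda2|\cdot|^2$ convex. For $|\xi|\le1$, we have $\delta_n^{-2}\Delta_{\delta_n\xi}u^n\to\partial_\xi(T\cdot\xi)$ in distributions.
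\item[(iii)] If $u^n$ is bounded in $L^1_{\loc}$, a further subsequence converges in $L^1_{\loc}$ to a function with gradient $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants may depend on the compact set or test function, and $n$ is large. Applying \eqref{rem} at $(x,p)$ and at $(x+p,-p)$ gives
\begin{equation}\label{first}
\|u^n(\cdot+p)-u^n\|_{L^1(Q)}\le C\delta_n\qquad(|p|\le\delta_n).
\end{equation}
For $0\le\chi\in C_c^\infty(O)$, it follows that
\[
\int\chi\,\Delta_pu^n=-\int\big(\chi(\cdot+p)-\chi\big)\big(u^n(\cdot+p)-u^n\big)\le C\delta_n^2 .
\]
The two functions $R^n_{\pm p}+\frac\lambda2|p|^2+\kappa^n$ are nonnegative, and their sum is $\Delta_pu^n+\lambda|p|^2+2\kappa^n$. This proves (i).

For $|p|,|q|\le\delta_n/2$ we have the identity
\[
\big(T^n(x+p)-T^n(x)\big)\cdot q=R^n_{p+q}(x)-R^n_p(x)-R^n_q(x+p).
\]
Take $q$ of length $\delta_n/2$ along each coordinate axis. By (i), $\|T^n(\cdot+p)-T^n\|_{L^1(Q)}\le C\delta_n$ for $|p|\le\delta_n/2$. Subdividing a longer translation gives
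\[
\|T^n(\cdot+p)-T^n\|_{L^1(Q)}\le C(|p|+\delta_n)
\]
for all $p$ in a fixed neighborhood of $0$. Since $\delta_n\to0$, the Kolmogorov--Riesz theorem yields a subsequence with $T^n\to T$ in $L^1_{\loc}$.

Write $D^n_\xi f=(f(\cdot+\delta_n\xi)-f)/\delta_n$. By (i), $D^n_\xi u^n\to T\cdot\xi$ in $L^1_{\loc}$ for $|\xi|\le1$. Hence $D^n_{\xi'}D^n_\xi u^n\to\partial_{\xi'}(T\cdot\xi)$ in distributions. Difference operators commute, so $DT$ is symmetric. Taking $\xi'=-\xi$ gives the stated limit of the second differences, and \eqref{rem} then gives $DT\succeq-\lambda I$. This proves (ii).

For (iii), apply the same subdivision and compactness argument to \eqref{first}. The convergence of $D^n_\xi u^n$ identifies the gradient of the limit. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We use Alexandrov's theorem in the following form \cite[Theorem 14.25]{villani}. If $u$ is semiconvex, then $D^2u$ is a matrix-valued measure whose singular part is positive semidefinite. If $A$ is the density of its absolutely continuous part, then for a.e. $x$,
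\begin{equation}\label{alex}
\nabla u(x')=\nabla u(x)+A(x)(x'-x)+o(|x'-x|)
\end{equation}
as $x'\to x$ through points of differentiability.

\begin{proof}
Let $\eta_n=\cG_{\Lambda_n,\lambda,\delta_n}(\gamma^n)$, which tends to $0$. Replacing $\delta_n$ by $\min(\delta_n,\eta_n^{1/4}+1/n)$ does not increase the gain and preserves \eqref{hyp}. We may thus assume $\delta_n\to0$.

The marginal entropies are bounded, so $(\gamma^n)$ is tight. It suffices to show that a weak limit $\gamma$ of a subsequence equals $\gamma_\Lambda$. We pass to further subsequences freely. A superscript $n$ marks the objects of Lemmas~\ref{dual} and~\ref{trunc} attached to $\gamma^n$. For every fixed $\theta$, Lemma~\ref{compact} applies to $(u_i^n,T_i^n,\kappa_i^n)$ on $\Omega_i$, by (B), \eqref{Tbound} and Lemma~\ref{trunc}(b).

\medskip\noindent
\emph{Step 1: the marginals.} We claim that $r_1^n$ and $s_1^n$ converge in $L^1(\mu)$ to a common limit $r_1$ that is continuous and positive on $\Omega_1$, and likewise for the second marginal. By \eqref{budget} and Pinsker's inequality, $\|r_1^n-s_1^n\|_{L^1(\mu)}\to0$. If $\Lambda=\infty$, then $\KL(\rho_1^n\|\mu)\to0$, and the claim holds with $r_1=1$.

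Suppose $\Lambda<\infty$. Since $|\log\max(s,\theta)|\le|\log\theta|+s$, the functions $u_1^n$ are bounded in $L^1_{\loc}(\Omega_1)$. Apply Lemma~\ref{compact}(iii) with $\theta=1/2,1/3,\dots$ and take a diagonal subsequence. Then $s_1^n$ converges a.e. to a function $r_1$. The entropy bound makes $(r_1^n)$ uniformly integrable. Hence both sequences converge to $r_1$ in $L^1(\mu)$, and $\int r_1\,d\mu=1$.

The functions
\[
\Lambda\log\max(r_1,1/j)+\tfrac{1+\lambda}2|\cdot|^2
\]
have locally convex representatives, which decrease with $j$. On a connected open set, such a sequence converges either to $-\infty$ everywhere or to a finite locally convex function. The first case is excluded by $\int r_1\,d\mu=1$. This proves the claim. The argument for $r_2$ is identical.

In particular, $\gamma$ has marginals $r_1\mu$ and $r_2\nu$, which are equivalent to Lebesgue measure on $\Omega_1$ and $\Omega_2$. Also, the Lebesgue densities of $\rho_i^n$ converge in $L^1$. Thus sets whose Lebesgue measure tends to zero have $\rho_i^n$-measure tending to zero.

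\medskip\noindent
\emph{Step 2: the limit lies on a graph in both directions.} Fix open sets $O_i$ with compact closure in $\Omega_i$. Choose $\theta\in(0,1)$ smaller than $\inf_{O_i}r_i$ for $i=1,2$. By Step 1, $\rho_i^n(O_i\setminus G_i^n)\to0$. Let $T_i$ be the limit of $T_i^n$ supplied by Lemma~\ref{compact}.

Apply Lemma~\ref{trunc}(a) to the $2d$ vectors $p$ of length $\delta_n$ along the coordinate axes. For large $n$ and $\gamma^n$-a.e. $(x,y)$ with $x\in O_1\cap G_1^n$, we obtain
\[
|y-T_1^n(x)|_\infty\le\delta_n^{-1}\Big(\sum_p|R_p^n(x)|+\delta_n^2+\omega^n(x,y)\Big).
\]
Lemma~\ref{compact}(i) and \eqref{budget} now show that $\mathbf 1_{O_1}(x)|y-T_1(x)|\to0$ in $\gamma^n$-probability. Consequently, if $\chi\in C_c(O_1\times\R^d)$ and $\alpha^n\to\alpha$ weakly-$*$ in $L^\infty(O_1)$, then
\begin{equation}\label{pass}
\int\chi(x,y)\,\alpha^n(x)\,d\gamma^n\longrightarrow\int\chi(x,T_1(x))\,\alpha(x)\,r_1(x)\,d\mu(x).
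\end{equation}
Indeed, uniform continuity lets us replace $\chi(x,y)$ by $\chi(x,T_1(x))$, and then we use $r_1^n\to r_1$ in $L^1(\mu)$.

Taking $\alpha^n=1$ shows that $y=T_1(x)$ for $\gamma$-a.e. $(x,y)$ with $x\in O_1$. The limit in \eqref{pass} is therefore $\int\chi\alpha\,d\gamma$. The symmetric statements hold for $T_2$.

The restrictions $T_i|_{O_i}$ are determined a.e. by $\gamma$, so they are consistent as the sets $O_i$ exhaust $\Omega_i$. They define maps $T_i$ on $\Omega_i$, locally gradients of semiconvex functions, with
\begin{equation}\label{graphs}
y=T_1(x),\qquad x=T_2(y)\qquad\gamma\text{-a.e.}
\end{equation}
Let $A_i$ be the density of the absolutely continuous part of $DT_i$. If $\Lambda<\infty$, Lemma~\ref{compact}(iii) also gives
\begin{equation}\label{finite}
T_i=\nabla\big(\Lambda\log r_i+\tfrac12|\cdot|^2\big).
\end{equation}

\medskip\noindent
\emph{Step 3: the joint second-order inequality.} Keep $O_1,O_2,\theta$ as in Step 2 and fix $|\xi|\le1/2$. On $O_i$ define
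\[
a_i^n=\delta_n^{-2}\big(\Delta_{\delta_n\xi}u_i^n+2\kappa_i^n\big)+\lambda|\xi|^2,\qquad\alpha_i^n=\min(a_i^n,1).
\]
For large $n$, these functions are nonnegative by Lemma~\ref{trunc}(b). By Lemma~\ref{trunc}(c),
\[
a_1^n(x)+a_2^n(y)\ge2|\xi|^2-2\delta_n^{-2}\omega^n(x,y)
\]
holds $\gamma^n$-a.e. on $(O_1\cap G_1^n)\times(O_2\cap G_2^n)$. The right side is at most $1$, so the inequality remains true with $\alpha_i^n$ in place of $a_i^n$.

Let $\alpha_i$ be weak-$*$ limits of $\alpha_i^n$ along a common subsequence. Multiply the inequality by $0\le\chi\in C_c(O_1\times O_2)$ and integrate. The exceptional sets have vanishing mass, and $\delta_n^{-2}\int\omega^n d\gamma^n\to0$. Thus \eqref{pass} and its symmetric version give
\[
\alpha_1(x)+\alpha_2(y)\ge2|\xi|^2\qquad\gamma\text{-a.e. on }O_1\times O_2 .
\]
Since $\alpha_i^n\le a_i^n$, Lemma~\ref{compact}(ii) gives $\alpha_i\le\partial_\xi(T_i\cdot\xi)+\lambda|\xi|^2$ as measures. Taking absolutely continuous parts yields $\alpha_i\le A_i\xi\cdot\xi+\lambda|\xi|^2$ a.e. We let $\xi$ range over a countable dense subset of its ball and exhaust $\Omega_1,\Omega_2$. This proves
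\begin{equation}\label{hess}
A_1(x)+A_2(y)\succeq2(1-\lambda)I\qquad\gamma\text{-a.e.}
\end{equation}

\medskip\noindent
\emph{Step 4: convexity.} We invert the Hessians as in \cite{mccann97}. Let $\Sigma$ be the set of $x\in\Omega_1$ such that, with $y=T_1(x)$, relations \eqref{graphs} and \eqref{hess} hold, and \eqref{alex} holds for $T_1$ at $x$ and for $T_2$ at $y$. By Step 1, $\Sigma$ has full Lebesgue measure in $\Omega_1$. For $x'\to x$ within $\Sigma$,
\[
x'-x=T_2(T_1(x'))-T_2(T_1(x))=A_2(y)A_1(x)(x'-x)+o(|x'-x|).
\]
Since $\Sigma$ is dense, $A_2(y)A_1(x)=I$. By \eqref{hess}, every eigenvalue $a$ of the symmetric matrix $A_1(x)$ satisfies
\[
a+1/a\ge2(1-\lambda)>-2 ,
\]
and is therefore positive. The singular part of $DT_1$ is positive semidefinite as well. As $\Omega_1$ is convex, $T_1=\nabla u$ for a convex function $u$ on $\Omega_1$.

\medskip\noindent
\emph{Step 5: identification of the limit.} If $\Lambda=\infty$, then $\gamma\in\Pi(\mu,\nu)$ is carried by the gradient of a convex function, so $\gamma=\gamma_{OT}$. A logarithmic Sobolev inequality for $\mu$ with constant $K$ implies $W_2^2(\rho,\mu)\le(2/K)\KL(\rho\|\mu)$ for all $\rho$ \cite{ov,villani}. If both marginals satisfy such inequalities, the second moments of $\gamma^n$ converge to that of $\gamma_{OT}$. Weak convergence then improves to convergence in $W_2$.

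If $\Lambda<\infty$, then by \eqref{finite} we may take $u=\Lambda\log r_1+\frac12|\cdot|^2$. Put
\[
v=\Lambda\log r_2+\tfrac12|\cdot|^2,\qquad u^*(y)=\sup_{x\in\Omega_1}\{x\cdot y-u(x)\}.
\]
By \eqref{graphs}, $\nabla v(y)\in\partial u^*(y)$ for a.e. $y\in\Omega_2$. The convex function $u^*$ is thus finite on a dense subset of $\Omega_2$, hence finite and locally Lipschitz on $\Omega_2$. Its gradient agrees a.e. with that of the locally Lipschitz function $v$. By connectedness, $v=u^*+k$ for a constant $k$. It follows that
\[
c(x,y)+\Lambda\log r_1(x)+\Lambda\log r_2(y)=u(x)+u^*(y)-x\cdot y+k\ge k\quad\text{on }\Omega,
\]
with equality $\gamma$-a.e. Since $\gamma$ has finite energy by lower semicontinuity, $\cE_\Lambda(\gamma)=k$.

Let $\gamma'$ be any coupling of finite energy, with marginals $\rho_1',\rho_2'$. The entropy inequality gives $(\log r_1)_+\in L^1(\rho_1')$ and $\int\log r_1\,d\rho_1'\le\KL(\rho_1'\|\mu)$, and likewise for $r_2$. Integrating the last display against $\gamma'$ yields $\cE_\Lambda(\gamma')\ge k$. Hence $\gamma=\gamma_\Lambda$. \qed
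\end{proof}

\section{Appendix B}\label{appB}

This appendix proves Theorem~\ref{rate}. We add local inequalities along segments, as in the exact results of \cite{archer,carroll}. We randomize one endpoint so that an error bound in $L^1$ suffices.

\begin{proof}
Translate so that the ball is centered at the origin. Put $\eta=\cG_{\Lambda,0,\delta}(\gamma)$ and $\epsilon=(\cE_\Lambda(\gamma)/\Lambda)^{1/2}$. The cost is at most $D^2/2$, so we may assume that $\eta\le\delta^2$ and that $\epsilon$ is smaller than a suitable absolute constant. Apply Lemmas~\ref{dual} and~\ref{trunc} with $\lambda=0$ and $\theta=1/2$, and drop the index $1$ from $r,s,G,u,T,\kappa$. Then $u\in L^1(\Omega_1)$, $|T|\le D$ and $\int_{\Omega_1}\kappa\,dx\le C\eta$.

\medskip\noindent
\emph{Restriction to a good set.} Since $\eta\le\cE_\Lambda(\gamma)$, Pinsker's inequality and \eqref{budget} give
\[
\|r-1\|_{L^1(\mu)}\le\sqrt2\,\epsilon,\qquad\|r-s\|_{L^1(\mu)}\le\sqrt2\,\epsilon .
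\]
On each of the sets $\{r>2\}$, $\{r<s/2\}$ and $\{s\le1/2\}$, we have $r\le2|r-1|+2|r-s|$. Hence $H=G\cap\{r\le2\}$ satisfies $\rho_1(H^c)\le6\epsilon\le1/2$.

Let $(X,Y)$ have the law $\gamma$ conditioned on $H\times\R^d$. Then $X$ has density at most $4m_+$, and $\Ex\,\omega(X,Y)\le2\eta$. In total variation, this law is within $C\epsilon$ of $\gamma$, and its marginals are within $C\epsilon$ of $\mu,\nu$. On the same probability space, let $X^*$ have the law of $X$ and be optimally coupled with $Y$. For a bounded cost, the optimal value is Lipschitz in the marginals for total variation. Therefore
\begin{equation}\label{reduce}
\int c\,d\gamma-\tfrac12W_2^2(\mu,\nu)\le\Ex[Y\cdot(X^*-X)]+C\epsilon .
\end{equation}

\medskip\noindent
\emph{Summation along segments.} Let $N=\lceil D/\delta\rceil$. For $x,x'\in\Omega_1$, put
\[
p=\frac{x'-x}N,\qquad x_j=x+jp,\qquad d_j=u(x_{j+1})-u(x_j),\qquad K(x,x')=\sum_{j=1}^N\kappa(x_j).
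\]
By convexity, all $x_j$ lie in $\Omega_1$. Lemma~\ref{trunc}(a) gives $d_0\ge y\cdot p-\omega(x,y)$ for $x\in H$. Lemma~\ref{trunc}(b), applied with $\pm p$, gives
\[
d_j\ge T(x_j)\cdot p-\kappa(x_j)\quad(1\le j<N),\qquad
d_{j-1}\le T(x_j)\cdot p+\kappa(x_j)\quad(1\le j\le N).
\]
In particular $d_j\ge d_{j-1}-2\kappa(x_j)$. Summing, we get
\begin{equation}\label{chain}
y\cdot(x'-x)-N\omega(x,y)-2NK(x,x')\le u(x')-u(x)\le D|x'-x|+K(x,x').
\end{equation}
Each map $(x,x')\mapsto(x_j,p)$ is a linear isomorphism, and $\rho_1$ is absolutely continuous. By Fubini's theorem, \eqref{chain} therefore holds for $\gamma$-a.e. $(x,y)$ with $x\in H$ and Lebesgue-a.e. $x'\in\Omega_1$.

\medskip\noindent
\emph{Randomization.} Let $U\sim\mu$ be independent of $(X,Y,X^*)$. For $\ell\in(0,1]$, put
\[
X'=(1-\ell)X^*+\ell U,\qquad X''=(1-\ell)X+\ell U .
\]
These two vectors have the same law. Each has a bounded conditional density given $(X,Y)$, so \eqref{chain} applies almost surely with $x'=X'$ and with $x'=X''$.

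Fix $\tau\in(0,1]$. Given $(X,Y,X^*)$, the density of $(1-\tau)X+\tau X'$ at a point $w$ is at most $m_+(\tau\ell)^{-d}$, and it vanishes unless $|X-w|\le\tau D$. Its unconditional density is thus at most
\[
m_+(\tau\ell)^{-d}\,\mathbb P(|X-w|\le\tau D)\le C\ell^{-d}.
\]
The same holds with $X''$ in place of $X'$. Hence $\Ex K(X,X')+\Ex K(X,X'')\le CN\ell^{-d}\eta$.

Use the left inequality in \eqref{chain} for $X'$, the right inequality for $X''$, and the identity $\Ex u(X')=\Ex u(X'')$. Since $|X'-X^*|\le\ell D$ and $|X''-X|\le\ell D$, we obtain
\[
\Ex[Y\cdot(X^*-X)]\le2D^2\ell+CN^2\ell^{-d}\eta\le C\big(\ell+\ell^{-d}\eta/\delta^2\big).
\]
Choose $\ell=(\eta/\delta^2)^{1/(d+1)}$, or let $\ell\downarrow0$ if $\eta=0$. Together with \eqref{reduce}, this proves the theorem. \qed
\end{proof}

\end{document}
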